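# Taking Turns with Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** GANs are trained on a schedule, such as five discriminator steps per generator step. We ask which schedules preserve the last-iterate convergence of Optimistic Mirror Descent (OMD). For every schedule generated by a finite Markov chain, we compute the exact amount of optimism needed at small step sizes. Above this threshold, OMD converges in every smooth convex-concave game, with or without constraints. Below it, OMD diverges in mean square on the game $xy$. Standard OMD is above the threshold for all periodic and all i.i.d. schedules, whatever the training ratio. Yet it diverges almost surely for a random schedule whose average ratio is five. In unconstrained games we also prove a tight $O(1/\sqrt T)$ last-iterate rate for every schedule above the threshold, assuming only Lipschitz gradients.

## 1 Introduction

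Adversarial training fits a generator (G) by having it play a zero-sum game against a discriminator (D). Gradient descent can circle the equilibrium of such a game forever, and Daskalakis et al. (2018) proposed OMD as a remedy. For players who move simultaneously, the method is now well understood. It converges in every smooth convex-concave game (Popov, 1980; Malitsky & Tam, 2020), and does so linearly in bilinear games and under error bounds (Liang & Stokes, 2019; Wei et al., 2021). Its averages converge at rate $1/T$ (Rakhlin & Sridharan, 2013). Its last iterate converges at the tight rate $1/\sqrt T$ (Golowich et al., 2020; Cai et al., 2022; Gorbunov et al., 2022).

In practice the players take turns. Daskalakis et al. tried both one and five discriminator steps per generator step, and found one better. They suggested that repeated moves by the opponent make the next gradient too hard to predict for optimism to help. This raises a question: *which training schedules does optimism survive?*

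Earlier work treats particular schedules. Strict alternation with optimism or extrapolation was analyzed in bilinear and strongly convex-concave games by Zhang & Yu (2020) and Lee et al. (2024). Alternation with one optimistic player is the primal-dual method of Chambolle & Pock (2011) and Hamedani & Aybat (2021), which converges in convex-concave games. Shugart et al. (2026) treat alternation with negative momentum. For independently sampled players, Jelassi et al. (2020) bound the averages of an extragradient method. Tran-Dinh & Luo (2023) bound the best iterate of a block optimistic method that evaluates two fresh gradients per move, and get last-iterate rates for an accelerated method under co-coercivity; see also Nguyen-Trung et al. (2026). We know of no criterion for general schedules. We also know of no last-iterate rate for OMD in general smooth convex-concave games under alternation or coin flips.

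**Contributions.** We show that one number decides the question. Suppose G and D move with frequencies $p$ and $q$, move together with frequency $r$, and use optimism coefficients $\alpha$ and $\beta$. Let $\sigma^2$ be the asymptotic variance of the difference between their normalized move counts. The *margin* is

$$\gamma=\frac{\alpha}{p}+\frac{\beta}{q}-\frac{r}{pq}-\frac{\sigma^2}{2}.\tag{1}$$

If $\gamma<0$, OMD with any small step size diverges in mean square on $xy$ (Theorem 1). If $\gamma>0$, it converges in every smooth convex-concave game and keeps its linear and averaged rates (Theorem 2). Without constraints it also keeps its last-iterate rate (Theorem 3). So a large training ratio never destroys convergence at small steps, but fluctuations in that ratio can.

The last-iterate rate needs a new tool. Under a schedule, the natural potential involves the cross Hessian of the payoff, whose increments involve third derivatives that need not exist. We smooth the payoff with a Laplace kernel on the plane spanned by the two players' current gradients. Convex-concavity then bounds all third derivatives by the curvature that dissipates the potential.

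## 2 Preliminaries: Schedules and Optimistic Mirror Descent

A *game* is a problem $\min_{x\in X}\max_{y\in Y}f(x,y)$ with $X,Y$ closed convex subsets of Euclidean spaces. The payoff $f$ is convex-concave with $L$-Lipschitz gradient on $X\times Y$. We assume that the set $Z^*$ of saddle points is nonempty, and write $f^*$ for the value. For $z=(x,y)$ let $g=\nabla_xf(z)$ and $h=-\nabla_yf(z)$. The residual is

$$\operatorname{res}(z)=\operatorname{dist}\big(0,\,(g,h)+\mathcal N_{X\times Y}(z)\big),$$

where $\mathcal N$ is the normal cone. Without constraints it equals $|\nabla f(z)|$.

### 2.1 OMD on a Schedule

A *schedule* is an irreducible finite Markov chain $(s_t)$, possibly periodic, together with two $\{0,1\}$-valued functions $a,b$ of its state. The chain has transition matrix $P$, stationary law $\pi$ and an arbitrary initial state. G moves when $a(s_t)=1$ and D moves when $b(s_t)=1$, by the rules

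$$x_{t+1}=\Pi_X\big(x_t-\eta[g_t+\alpha(g_t-\bar g_t)]\big),\qquad y_{t+1}=\Pi_Y\big(y_t-\eta[h_t+\beta(h_t-\bar h_t)]\big).$$

A player who is not called stays put. Here $\bar g_t,\bar h_t$ are the gradients that each player saw at its own previous move, with $\bar g_0=g_0$ and $\bar h_0=h_0$. The coefficients $\alpha,\beta$ are arbitrary reals. *Standard OMD* has $\alpha=\beta=1$. The projections cover weight clipping.

### 2.2 The Margin of a Schedule

We assume that both players move, and define the quantities in (1) by

$$p=\pi(a),\quad q=\pi(b),\quad r=\pi(ab),\quad \xi=\frac ap-\frac bq,\quad \sigma^2=\lim_{T\to\infty}\frac1T\,\mathbb E\Big(\sum_{t<T}\xi(s_t)\Big)^2 .$$

When $\alpha=\beta$, the condition $\gamma>0$ reads $\alpha>\alpha_c:=(r+pq\sigma^2/2)/(p+q)$.

| Schedule | Critical optimism $\alpha_c$ |
|---|---|
| Simultaneous moves | $1/2$ |
| Any i.i.d. schedule | $1/2$ |
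| Any deterministic periodic schedule | $r/(p+q)\le 1/2$ |
| Rounds of one G move and $k$ D moves | $0$ |
| The same, with $k$ bounded and i.i.d. of mean $\bar k$ | $\operatorname{Var}(k)/(2\bar k(\bar k+1))$ |

Indeed, deterministic periodic schedules have $\sigma^2=0$, and i.i.d. schedules have $\sigma^2=1/p+1/q-2r/(pq)$. In the last row $p=1/(\bar k+1)=1-q$, and the sum of $\xi$ over a round is $(\bar k-k)/q$. Hence $\sigma^2=p\operatorname{Var}(k)/q^2$.

## 3 An Illustrative Example: Five Discriminator Steps on Average

After a shift and a sign change, the mean-learning game of Daskalakis et al. splits into copies of $f=xy$ on $\mathbb R^2$. Run standard OMD in rounds of one G move followed by $k$ D moves. The optimistic corrections within a round telescope, so the values after round $j\ge2$ obey

$$x_j=x_{j-1}-\eta(2y_{j-1}-y_{j-2}),\qquad y_j=y_{j-1}+\eta\big((k+1)x_j-x_{j-1}\big).\tag{2}$$

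**Proposition 1.** *For $k\ge1$, recursion (2) is asymptotically stable if and only if $0<\eta<2/\sqrt{3(k+2)}$.*

The proof is in Appendix D. A fixed ratio therefore only restricts the step size. Moreover, by Theorem 1(b) below, $\log|z|^2$ falls by about $\eta^2$ per gradient evaluation for every $k$. This is twice the figure for simultaneous play.

Now let D take $k=1$ steps in nine rounds out of ten and $k=41$ in the tenth, so that the average is five.

- If the long round comes at regular intervals, standard OMD with a small step converges in every game.
- If each round is long independently with probability $1/10$, then $pq\sigma^2=144/30$. For every small $\eta$, almost surely $|z_t|^2$ grows like $\exp\big((\eta^2/5+O(\eta^3))t\big)$ on $xy$.

## 4 Last-Iterate Convergence under a Training Schedule

Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the schedule and on $\alpha,\beta$ unless we say otherwise. In particular, they do not depend on the dimension. We start with the negative result, proved in Appendix C.

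**Theorem 1 (Divergence below the threshold).** *Let $f=xy$ on $\mathbb R^2$, $z_0\neq0$ and $0<\eta\le c$.*

*(a) If $\gamma<0$, then $\mathbb E|z_t|^2\ge c(1+c\eta^2)^t|z_0|^2$ for all $t$.*

*(b) Let $\gamma$ be arbitrary, and suppose each player's waiting times between moves are bounded. Almost surely, the lower and upper limits of $t^{-1}\log|z_t|^2$ both equal $-pq(\gamma+\sigma^2/4)\eta^2+O(\eta^3)$.*

Our main results say that no game needs more optimism than $xy$ needs in mean square. They are proved in Appendices A and B, with the lower bound in Appendix C.

**Theorem 2 (Convergence above the threshold).** *Let $\gamma>0$. Consider any game and any $0<\eta\le c/L$, and put $d_0^2=\operatorname{dist}(z_0,Z^*)^2+\eta^2\operatorname{res}(z_0)^2$.*

*(a) Almost surely $z_t$ converges to a saddle point, and $\sum_t\mathbb E\operatorname{res}(z_t)^2\le Cd_0^2/\eta^2$.*

*(b) If $\operatorname{res}(z)\ge\mu\operatorname{dist}(z,Z^*)$ on $X\times Y$ for some $0<\mu\le L$, then $\mathbb E\operatorname{dist}(z_t,Z^*)^2\le C(1-c\eta^2\mu^2)^td_0^2$.*

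*(c) Let $X,Y$ be bounded. Average $x_t$ over D's moves before time $T$, and $y_t$ over G's moves. The expected duality gap of this pair is $O(1/T)$, with a constant that also depends on the game and $\eta$.*

**Theorem 3 (Tight last-iterate rate).** *Let $\gamma>0$ and $0<\eta\le c/L$. In every unconstrained game, for all $T\ge1$,*

$$\mathbb E|\nabla f(z_T)|^2\le\frac{C\operatorname{dist}(z_0,Z^*)^2}{\eta^2T}.$$

*For each $T\ge(\eta L)^{-2}$, some game $\lambda xy$ with $0<\lambda\le L$ attains this bound up to a constant factor.*

For deterministic schedules the expectations can be dropped. By (1), the optimism of the player who moves less often has more weight. At ratio five, the generator's optimism counts five times as much as the discriminator's.

We leave open the boundary $\gamma=0$, the almost sure behavior of general games for $-\sigma^2/4\le\gamma<0$, and Theorem 3 under constraints. Our results concern exact gradients and convex-concave payoffs, so they do not conflict with the neural network experiments of Daskalakis et al.

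## A Convergence in Convex-Concave Games

### A.1 Notation and Two Lemmas

Replace $f$ by $\eta f$. The step size becomes $1$, and $\nabla f$ is $\varepsilon$-Lipschitz with $\varepsilon=\eta L\le1$. We drop the time index and write $Q_+$ for $Q_{t+1}$. Functions of the chain's state are evaluated at $s_t$. Put

$$\Delta Q=Q_+-Q,\qquad \mathcal DQ=\mathbb E[Q_+\mid s_0,\dots,s_t]-Q.$$

Call $Q$ *predictable* if $Q_+$ is determined by $s_0,\dots,s_t$. The iterates and stored gradients are predictable.

For a function $\psi$ of the state, let $\hat\psi$ solve the Poisson equation $\hat\psi-P\hat\psi=\psi-\pi(\psi)$. By irreducibility, a solution exists and is unique up to an additive constant. For predictable $Q$,

$$\psi Q+\mathcal D(\hat\psi Q)=\pi(\psi)Q+(P\hat\psi)\,\Delta Q.\tag{3}$$

Thus adding $\hat\psi Q$ to a potential replaces the coefficient $\psi$ by its mean. This is the classical corrector method (Benveniste et al., 1990). Write $\chi=\hat\xi$. The next two lemmas are proved in Appendix D.

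**Lemma 1.** *We have $\frac{1-2\alpha}p+\frac{1-2\beta}q+2\pi(\xi P\chi)=-2\gamma$. If $k_1+k_2=\frac{1-2\alpha}p+\frac{1-2\beta}q$, the constant in $\chi$ can be chosen so that*

$$\psi_1=a(k_1+2P\chi),\qquad\psi_2=b(k_2-2P\chi)$$

*satisfy $\pi(\psi_1)=-\gamma p$ and $\pi(\psi_2)=-\gamma q$.*

**Lemma 2.** *There are $\theta\in(0,1]$ and a function $w\ge1$ of the state with the following property. Let $\rho\ge0$ be predictable, with $\rho_+\le(1-a+\theta a)\rho+d$ for some $d$ determined by $s_0,\dots,s_t$. Then $\mathcal D(w\rho^2)\le-\rho^2+Cd^2$. The same holds for $b$, with a weight $w'$.*

### A.2 Proof of Theorem 2

The sign of $\gamma$ is not used until Step 3.

**Step 1: step lengths vary slowly.** Let $u$ be G's most recent displacement, and $\tilde g$ the optimistic gradient used for it. Then $n:=-u-\tilde g\in\mathcal N_X(x)$. Initially, take $\tilde g=g_0$ and the shortest $u$ with this property. Measure the staleness of G's memory by

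$$\rho=\frac1\varepsilon\Big(|g-\bar g|+\frac{\theta}{1+|\alpha|}|g-\tilde g|\Big).$$

Define $v$ and $\rho'$ in the same way for D, and put

$$K=|u|^2+|v|^2,\quad R=\rho^2+\rho'^2,\quad S=K+R,\quad W=w\rho^2+w'\rho'^2 .$$

Since $|g+n|\le|u|+C\varepsilon\rho$, we have $\operatorname{res}(z)^2\le CS$. Also $S_0=\operatorname{res}(z_0)^2$.

Suppose $a=1$. Then $u_+=\Delta x$, $\bar g_+=g$ and $\tilde g_+=g+\alpha(g-\bar g)$. The normal cone inequalities give $\langle n_+,u_+\rangle\ge0\ge\langle n,u_+\rangle$, so

$$0\le\langle n_+,u_+\rangle\le\langle n_+-n,u_+\rangle\le\langle u-u_+,u_+\rangle+C\varepsilon\rho|u_+|.$$

It follows that

$$|u_+|\le|u|+C\varepsilon\rho,\qquad 0\le\langle n_+,u_+\rangle\le\tfrac12(|u|^2-|u_+|^2)+C\varepsilon S.$$

If $a=0$, then $u_+=u$. The same statements hold for D. Hence, for a large constant $C_0$, the quantity

$$I=-\Delta K+C_0\varepsilon S$$

dominates $\varepsilon S$, $\big|\Delta|u|^2\big|$, $a\langle n_+,u_+\rangle$ and their counterparts for D. When $a=1$, both $g$ and $\bar g$ are within $C\varepsilon\rho$ of $\tilde g_+=-u_+-n_+$. Therefore

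$$\langle g,u_+\rangle=-|u|^2+O(I),\qquad\langle\bar g,u_+\rangle=-|u|^2+O(I).\tag{4}$$

Checking the cases $a=0,1$ gives $\rho_+\le(1-a+\theta a)\rho+2|\Delta z|$. Since $|\Delta z|^2\le 2K+C\varepsilon^2R$, Lemma 2 yields

$$\mathcal DW\le-R+C(K+\varepsilon^2R).\tag{5}$$

**Step 2: the payoff corrects the distance.** Let $\phi=f(z)-f^*$. By (4) and smoothness,

$$\Delta\phi=-a|u|^2+b|v|^2+O(I).$$

For a comparison point $z'=(x',y')\in X\times Y$, define

$$\mathcal E=\frac{|x-x'|^2+2\alpha\langle\bar g,x-x'\rangle}{p}+\frac{|y-y'|^2+2\beta\langle\bar h,y-y'\rangle}{q}.$$

When $a=1$, projection gives $\Delta|x-x'|^2\le-2\langle\tilde g_+,x_+-x'\rangle-|u_+|^2$. So the first numerator increases by at most

$$-2\langle g,x_+-x'\rangle+2\alpha\langle\bar g,u_+\rangle-|u_+|^2=-2\langle g,x-x'\rangle+(1-2\alpha)|u|^2+O(I).$$

Convex-concavity gives $\langle g,x-x'\rangle\ge f(z)-f(x',y)$ and $\langle h,y-y'\rangle\ge f(x,y')-f(z)$. Hence

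$$\Delta\mathcal E\le-2\xi\phi-2\ell+ak_1|u|^2+bk_2|v|^2+O(I),$$

where $k_1=(1-2\alpha)/p$, $k_2=(1-2\beta)/q$ and

$$\ell=\frac ap\big(f^*-f(x',y)\big)+\frac bq\big(f(x,y')-f^*\big).$$

Take $\chi,\psi_1,\psi_2$ from Lemma 1. By (3), subtracting $2\chi\phi$ replaces $-2\xi\phi$ by $-2(P\chi)\Delta\phi$. The coefficients of $|u|^2$ and $|v|^2$ then become $\psi_1$ and $\psi_2$. Set

$$U=\mathcal E-2\chi\phi+\hat\psi_1|u|^2+\hat\psi_2|v|^2 .$$

Two more applications of (3) give

$$\mathcal DU\le-2\ell-\gamma(p|u|^2+q|v|^2)+O(I).\tag{6}$$

We also need the size of $U$ when $z'=z^*\in Z^*$. In that case $\ell\ge0$. Let $d=|z-z^*|$ and $g^*=\nabla_xf(z^*)$. Then

$$0\le\langle g^*,x-x^*\rangle\le\langle g+n,x-x^*\rangle+\varepsilon d^2\le(|u|+C\varepsilon\rho)d+\varepsilon d^2 .$$

The same holds for D. By smoothness, $\phi$ and the inner products in $\mathcal E$ obey bounds of the same form. Thus

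$$U=\frac{|x-x^*|^2}p+\frac{|y-y^*|^2}q+O\big(d\sqrt K+K+\varepsilon d\sqrt R+\varepsilon d^2\big).\tag{7}$$

**Step 3: a supermartingale.** Let $V=U+MK+\delta W$. For large $M$, the term $O(I)$ in (6) is at most $MI$, and $MI+M\Delta K=MC_0\varepsilon S$. Choose $\delta$ small, then $M$ large, then $\varepsilon$ small. Since $\gamma>0$, (5)–(7) give

$$\mathcal DV\le-2\ell-cS,\qquad\text{and}\qquad c(d^2+S)\le V\le C(d^2+S)\ \text{ if } z'\in Z^*.\tag{8}$$

We write $V(z')$ to show the comparison point.

*(a)* For $z^*\in Z^*$, the process $V(z^*)$ is a nonnegative supermartingale. Taking $z^*$ nearest to $z_0$ gives

$$\sum_t\mathbb ES_t\le Cd_0^2,\tag{9}$$

which implies the residual bound. Almost surely, $S_t\to0$ and $V_t(z^*)$ converges for all $z^*$ in a countable dense subset of $Z^*$. Then $(z_t)$ is bounded, and any cluster point $z_\infty$ lies in $Z^*$ because the normal cone has a closed graph. By (8), $\limsup|z_t-z^*|^2\le C|z_\infty-z^*|^2$ on the dense subset. Letting $z^*\to z_\infty$ proves convergence.

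*(b)* Let $V^*=\inf_{z^*\in Z^*}V(z^*)$. Then $\mathcal DV^*\le-cS$, while the error bound gives $V^*\le CS/(\eta\mu)^2$. So $\mathbb EV^*$ contracts by a factor $1-c\eta^2\mu^2$ at each step.

*(c)* Summing (8) gives $2\sum_{t<T}\ell_t\le V_0(z')-V_T(z')+\mathcal M_T$, where $\mathcal M_T=\sum_{t<T}(\Delta V-\mathcal DV)$ has mean zero. It does not depend on $z'$, because $z'$ enters $V$ only through the predictable term $\mathcal E$. That term is bounded and $V_T(z^*)\ge0$, so $\mathbb E\sup_{z'}\sum_{t<T}\ell_t=O(1)$.

Let $T_G,T_D$ count the moves and let $x^{\rm av},y^{\rm av}$ be the averages, with empty averages chosen arbitrarily. Jensen's inequality gives

$$\mathbb E\Big[T_G\big(f^*-\min_Xf(\cdot,y^{\rm av})\big)+T_D\big(\max_Yf(x^{\rm av},\cdot)-f^*\big)\Big]=O(1).$$

Both differences are nonnegative and bounded, and their sum is the gap. By Chebyshev's inequality, $T_G\ge pT/2$ and $T_D\ge qT/2$ except with probability $O(1/T)$. ∎

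## B The Last-Iterate Rate

We keep the normalization of Appendix A. As in the simultaneous analyses cited in Section 1, we look for a decreasing potential comparable to the squared gradient. The letters $u,v$ now denote arbitrary directions.

Fix $\kappa\in(0,1]$. Constants in $O_\kappa(\cdot)$ may depend on $\kappa$, while those in $O(\cdot)$ do not. For $\omega=(x,y,u,v)$, let

$$\varphi(\tau,\nu)=f(x+\tau u,\,y+\nu v).$$

Let $\bar\varphi$ be the convolution of $\varphi$ with $\Lambda(\tau)\Lambda(\nu)$, where $\Lambda(\tau)=\frac\kappa2e^{-\kappa|\tau|}$. Its partial derivatives at the origin define functions of $\omega$:

$$\Phi=\bar\varphi_1,\quad\Psi=\bar\varphi_2,\quad H=\bar\varphi_{12},\quad J_1=\bar\varphi_{11}\ge0,\quad J_2=-\bar\varphi_{22}\ge0 .$$

Put $J=J_1+J_2$, $A=\nabla_uH$ and $B=\nabla_vH$. The next lemma, proved in Appendix D, says that the game is locally bilinear up to errors controlled by $J$.

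**Lemma 3.** *The functions $\Phi,\Psi,H,J_1,J_2$ have $O_\kappa(\varepsilon)$-Lipschitz gradients. For $|\tau|,|\nu|\le1$, let $z^\circ=(x+\tau u,y+\nu v)$ and $\omega^\circ=(z^\circ,u,v)$. Quantities without an argument are evaluated at $\omega$.*

*(i) Up to errors $O(\kappa J)$,*

$$\Phi(\omega^\circ)=\Phi+\tau J_1+\nu H,\quad\Psi(\omega^\circ)=\Psi+\tau H-\nu J_2,\quad H(\omega^\circ)=H,\quad J_i(\omega^\circ)=J_i.$$

*(ii) Up to errors $O_\kappa(\sqrt{\varepsilon J})$,*

$$\nabla f(z^\circ)=\nabla f(z)+(\nu A,\tau B),\qquad\nabla H(\omega^\circ)=(0,0,A,B),\qquad\nabla J_i(\omega^\circ)=0,$$

$$\nabla\Phi(\omega^\circ)=(0,B,\nabla_xf(z^\circ),0),\qquad\nabla\Psi(\omega^\circ)=(A,0,0,\nabla_yf(z^\circ)).$$

*Proof of the upper bound in Theorem 3.* Along the trajectory, take $u=-g$, $v=-h$, $e=\bar g-g$ and $e'=\bar h-h$. The dynamics read

$$\Delta x=a(u+\alpha e),\quad\Delta y=b(v+\beta e'),\quad\Delta e=-ae+\Delta u,\quad\Delta e'=-be'+\Delta v.$$

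Let $N=|A|^2+|B|^2+|e|^2+|e'|^2$. We use two kinds of approximate equality:

- For vectors, $\simeq$ means equality up to $O_\kappa(\sqrt{\varepsilon J}+\varepsilon\sqrt N)$.
- For scalars, $\doteq$ means equality up to $O(\kappa J)+O_\kappa(\sqrt\varepsilon\,(J+N))$.

The inner product of a vector error with another vector error, or with a vector of size $O(\sqrt N)$, is a scalar error.

Apply Lemma 3 with $(\tau,\nu)=(a,b)$. Then

$$\omega_+-\omega^\circ=(a\alpha e,\ b\beta e',\ \Delta u,\ \Delta v).$$

In particular $\nabla f(z^\circ)\simeq(-u_+,v_+)$. Part (ii) and the Lipschitz bounds give, in this order,

$$\Delta u\simeq-bA,\qquad\Delta v\simeq aB,\qquad\Delta A\simeq0,\qquad\Delta B\simeq0.$$

Now pass from $\omega$ to $\omega^\circ$ by part (i), and from $\omega^\circ$ to $\omega_+$ by a first-order expansion with part (ii). This gives

$$\begin{aligned}
\Delta\Phi&\doteq aJ_1+bH+b\beta\langle B,e'\rangle-\langle u_+,\Delta u\rangle,\\
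\Delta\Psi&\doteq aH-bJ_2+a\alpha\langle A,e\rangle+\langle v_+,\Delta v\rangle,\\
\Delta H&\doteq a|B|^2-b|A|^2 .
\end{aligned}$$

The increments of $J_1,J_2,|A|^2,|B|^2$ are all $\doteq0$. Also

$$\Delta\langle A,e\rangle\doteq-a\langle A,e\rangle-b|A|^2,\qquad\Delta\langle B,e'\rangle\doteq-b\langle B,e'\rangle+a|B|^2 .$$

Define

$$\mathcal E'=\frac{-|u|^2-2\Phi-2\beta\langle B,e'\rangle}{q}+\frac{-|v|^2+2\Psi+2\alpha\langle A,e\rangle}{p}.$$

We have $\Delta|u|^2=2\langle u_+,\Delta u\rangle-|\Delta u|^2$, and likewise for $v$. So all the inner products above cancel in $\Delta\mathcal E'$, leaving

$$\Delta\mathcal E'\doteq2\xi H-\frac{2a}qJ_1-\frac{2b}pJ_2+ak_1|B|^2+bk_2|A|^2,\qquad k_1=\frac1p-\frac{2\beta}q,\quad k_2=\frac1q-\frac{2\alpha}p.$$

These $k_1,k_2$ have the sum required by Lemma 1. Take the corresponding $\chi,\psi_1,\psi_2$, and set

$$V'=\mathcal E'+2\chi H+\hat\psi_1|B|^2+\hat\psi_2|A|^2-\frac{2\hat a}qJ_1-\frac{2\hat b}pJ_2+\delta\big(w|e|^2+w'|e'|^2\big).$$

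Apply (3) to each corrector, and Lemma 2 to $|e|$ and $|e'|$. We obtain

$$\begin{aligned}
\mathcal DV'\le{}&-\gamma(p|B|^2+q|A|^2)-\frac{2p}qJ_1-\frac{2q}pJ_2-\delta(|e|^2+|e'|^2)\\
&+C\delta(|A|^2+|B|^2)+O(\kappa J)+O_\kappa(\sqrt\varepsilon\,(J+N)).
\end{aligned}$$

Choose $\delta$ and $\kappa$ small, and then $\varepsilon$ small. Then $\mathcal DV'\le0$.

It remains to compare $V'$ with $\Gamma=|u|^2+|v|^2=|\nabla f(z)|^2$. By smoothness, $\Phi+|u|^2$, $\Psi-|v|^2$, $H$ and $J$ are all $O_\kappa(\varepsilon\Gamma)$. The first identity of Lemma 3(ii), at $\tau=\nu=1$, then gives $|A|+|B|=O_\kappa(\varepsilon\sqrt\Gamma)$. So for small $\varepsilon$,

$$c\,\Gamma\le V'\le C(\Gamma+|e|^2+|e'|^2)\le CS,$$

with $S$ as in Appendix A. Since $\mathbb EV'_t$ is nonincreasing, (9) yields

$$cT\,\mathbb E\Gamma_T\le\sum_{t\le T}\mathbb EV'_t\le Cd_0^2\le2C\operatorname{dist}(z_0,Z^*)^2 .$$

Undoing the normalization proves the bound. ∎

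## C Lower Bounds in the Bilinear Case

*Proof of Theorem 1(a).* Use the notation of Appendix A for the normalized game $\varepsilon xy$, with $z'=0$. There is no projection, the convexity inequalities are equalities, and $\ell=0$. So (6) holds with equality. For $V^-=U-MK-\delta W$ with $M$ large, (5) gives

$$\mathcal DV^-\ge-\gamma(p|u|^2+q|v|^2)+\delta R-C\delta(K+\varepsilon^2R)-MC_0\varepsilon S.\tag{10}$$

Choose $\delta,M,\varepsilon$ in the same order as before. By (7), $V^-\le C|z|^2$. Since $K_0=\varepsilon^2|z_0|^2$ and $R_0=0$, also $V_0^-\ge|z_0|^2/2$. If $\gamma<0$, then

$$\mathcal DV^-\ge cS\ge c\varepsilon^2|z|^2\ge c\varepsilon^2V^-.$$

Taking expectations and iterating proves the claim. ∎

*Proof of the lower bound in Theorem 3.* In the same game $u=-\tilde g$, and likewise for D, so $K\le C\varepsilon^2(|z|^2+R)$. Hence (10) gives $\mathcal DV^-\ge-C\varepsilon^2|z|^2$. For $\gamma>0$, (8) gives $\mathbb E|z_t|^2\le C|z_0|^2$. Therefore

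$$C\,\mathbb E|z_T|^2\ge\mathbb EV_T^-\ge(1/2-C\varepsilon^2T)|z_0|^2 .$$

Choose $\lambda$ with $\varepsilon=\eta\lambda=c/\sqrt T$ for a small $c$. The original game has $|\nabla f(z)|^2=\lambda^2|z|^2$, which gives the bound. ∎

*Proof of Theorem 1(b).* We use the phase expansion of Pastur & Figotin (1992). For i.i.d. round lengths without optimism, the formula reduces to that of Matsuda & Ishii (1970) for a chain with random masses.

We work with the original $f=xy$. Waiting times are bounded, so induction gives $|\Delta z|\le C\eta|z|$ for small $\eta$. Consequently $|\bar g-g|+|\bar h-h|=O(\eta|z|)$. The variables $\mathsf x=x+\alpha\eta\bar g$ and $\mathsf y=y+\beta\eta\bar h$ satisfy

$$\begin{aligned}
\Delta\mathsf x&=-a\eta y=-a\eta(\mathsf y+\beta\eta\mathsf x)+O(\eta^3|z|),\\
\Delta\mathsf y&=b\eta x=b\eta(\mathsf x-\alpha\eta\mathsf y)+O(\eta^3|z|).
\end{aligned}$$

Write $(\mathsf x,\mathsf y)=(\sqrt{pE}\cos\vartheta,\sqrt{qE}\sin\vartheta)$ and $m=\mathsf{xy}/E$. Then $E$ is comparable to $|z|^2$, and

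$$\begin{aligned}
\Delta\log E&=-2\eta\xi m+\eta^2\Big[a\Big(\frac qp\sin^2\vartheta-2\beta\cos^2\vartheta\Big)+b\Big(\frac pq\cos^2\vartheta-2\alpha\sin^2\vartheta\Big)-2\xi^2m^2\Big]+O(\eta^3),\\
\Delta m&=\eta\big(bp\cos^2\vartheta-aq\sin^2\vartheta+2\xi m^2\big)+O(\eta^2),\\
\Delta\vartheta&=\eta\big(bp\cos^2\vartheta+aq\sin^2\vartheta\big)/\sqrt{pq}+O(\eta^2).
\end{aligned}$$

By (3), $\mathcal D(\log E-2\eta\chi m)=\eta^2G(s,\vartheta)+O(\eta^3)$, where $G$ is a trigonometric polynomial in $\vartheta$. The mean of $m^2$ over the circle is $pq/8$. By Lemma 1 and identity (11) below, the mean of $G$ under $\pi$ and uniform $\vartheta$ is

$$\frac{p+q}2-\alpha q-\beta p+pq\,\pi(\xi P\chi)-\frac{pq}4\pi(\xi^2+2\xi P\chi)=-pq\Big(\gamma+\frac{\sigma^2}4\Big).$$

All martingale increments here are bounded, so their time averages vanish almost surely. It remains to show that the limiting time averages of $G$ are within $O(\eta)$ of this mean.

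Let $\zeta$ be a smooth periodic function. Since $\Delta\vartheta=O(\eta)$, identity (3) shows that the limiting time averages of $(\psi-\pi(\psi))\zeta(\vartheta)$ are $O(\eta)$. Thus each function of the state may be replaced by its mean. Make this replacement in $\Delta\zeta(\vartheta)/\eta$, whose time average tends to zero. It follows that the limiting time averages of $\sqrt{pq}\,\zeta'(\vartheta)$ are $O(\eta)$. This disposes of every nonconstant Fourier mode of $G$. ∎

## D Omitted Proofs

*Proof of Proposition 1.* The characteristic polynomial of (2) is

$$Q(\lambda)=\lambda(\lambda-1)^2+\eta^2(2\lambda-1)\big((k+1)\lambda-1\big)=\lambda^3+c_2\lambda^2+c_1\lambda+c_0.$$

By the Schur–Cohn test, its roots lie in the open unit disc exactly when $Q(1)>0$, $Q(-1)<0$ and $|c_1-c_0c_2|<1-c_0^2$. Here $Q(1)=k\eta^2$ and $Q(-1)=3(k+2)\eta^2-4$. The third condition reduces to $(k+1)\eta^2+(2k+3)\eta^4<2$. Its left side increases with $\eta$, and at $\eta^2=4/(3(k+2))$ it equals $2-2k(3k+2)/(9(k+2)^2)$. So the second condition implies the third. ∎

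*Proof of Lemma 1.* Up to a bounded term, $\sum_{t<T}\xi(s_t)$ is the martingale $\sum_{t<T}(\chi(s_{t+1})-P\chi(s_t))$. Since $\chi=\xi+P\chi$, we get

$$\sigma^2=\pi(\chi^2)-\pi\big((P\chi)^2\big)=\pi(\xi^2)+2\pi(\xi P\chi).\tag{11}$$

Substituting $\pi(\xi^2)=1/p+1/q-2r/(pq)$ proves the first claim. That claim says $\pi(\psi_1)/p+\pi(\psi_2)/q=-2\gamma$. Adding a constant to $\chi$ shifts these two summands by opposite amounts, so both can be made $-\gamma$. ∎

*Proof of Lemma 2.* Let $\Theta_\theta$ be the diagonal matrix with entries $(1+\theta)(1-a+\theta a)^2$. Young's inequality gives $\rho_+^2\le\Theta_\theta(s)\rho^2+(1+1/\theta)d^2$. The matrix $\Theta_0P$ describes the chain killed on $\{a=1\}$, so its spectral radius is less than one. By continuity, the same holds for $\Theta_\theta P$ for all small $\theta>0$. Then $w=\sum_{j\ge0}(\Theta_\theta P)^j\mathbf 1$ satisfies $w\ge1$ and $\Theta_\theta Pw=w-1$, which proves the claim. ∎

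*Proof of Lemma 3.* Let $F=\bar\varphi(0,0)$. As distributions, $\Lambda''=\kappa^2(\Lambda-\delta_0)$. So each of $F,\Phi,\Psi,H,J_1,J_2$ is the integral of $f(x+\tau u,y+\nu v)$ against a fixed finite signed measure with finite second moments. This gives the Lipschitz bounds on their gradients.

Let $\varphi^{(1)}$ and $\varphi^{(2)}$ be the convolutions of $\varphi$ with $\Lambda$ in the first or the second variable alone. Then

$$\bar\varphi_{11}=\kappa^2(\bar\varphi-\varphi^{(2)}),\qquad-\bar\varphi_{22}=\kappa^2(\varphi^{(1)}-\bar\varphi).$$

Both right sides are $C^1$. In two variables every third derivative repeats an index, so $\bar\varphi$ is $C^3$. By Jensen's inequality, both $\varphi$ and $\bar\varphi$ lie between $\varphi^{(2)}$ and $\varphi^{(1)}$. Hence, pointwise,

$$|\varphi-\bar\varphi|\le\kappa^{-2}(\bar\varphi_{11}-\bar\varphi_{22}).\tag{12}$$

The functions $\bar\varphi_{11}$ and $-\bar\varphi_{22}$ are convolutions of the kernel with the bounded nonnegative weak derivatives $\varphi_{11}$ and $-\varphi_{22}$. Since $|\Lambda'|\le\kappa\Lambda$, we have $|\partial_j\bar\varphi_{ii}|\le\kappa|\bar\varphi_{ii}|$. So on $[-1,1]^2$ the function $\bar\varphi_{11}-\bar\varphi_{22}$ is $O(J)$, and all third derivatives are $O(\kappa J)$. Taylor's theorem proves (i).

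For (ii), recall that a nonnegative function $Q$ with $\lambda$-Lipschitz gradient on a Euclidean space satisfies $|\nabla Q|^2\le2\lambda Q$. Applying this to $C_\kappa J\pm Q$ gives the following principle:

> If $Q(\omega)$ has an $O_\kappa(\varepsilon)$-Lipschitz gradient and $|Q|\le C_\kappa J$ everywhere, then $\nabla Q=O_\kappa(\sqrt{\varepsilon J})$.

Write $\approx$ for equality up to this error. The principle gives $\nabla J_i\approx0$ at once. By (12) and Taylor's theorem, uniformly for $|\tau|,|\nu|\le1$,

$$f(x+\tau u,y+\nu v)=F+\tau\Phi+\nu\Psi+\tau\nu H+O_\kappa(J).$$

The principle lets us differentiate this identity in $x$ and in $u$:

$$\begin{aligned}
\nabla_xf(z^\circ)&\approx\nabla_xF+\tau\nabla_x\Phi+\nu\nabla_x\Psi+\tau\nu\nabla_xH,\\
\tau\nabla_xf(z^\circ)&\approx\nabla_uF+\tau\nabla_u\Phi+\nu\nabla_u\Psi+\tau\nu A.
\end{aligned}$$

Multiply the first line by $\tau$ and subtract the second. The coefficients of a polynomial of bounded degree are controlled by its supremum on $[-1,1]^2$. Therefore

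$$\nabla_x\Phi\approx0,\quad\nabla_xH\approx0,\quad\nabla_u\Psi\approx0,\quad\nabla_x\Psi\approx A,\quad\nabla_u\Phi\approx\nabla_xF\approx\nabla_xf(z),$$

and the first line becomes $\nabla_xf(z^\circ)\approx\nabla_xf(z)+\nu A$. Differentiating in $y$ and $v$ gives the symmetric statements. This proves the formula for $\nabla f(z^\circ)$, and the remaining formulas of (ii) in the case $\omega^\circ=\omega$.

Finally, apply those formulas at the point $\omega^\circ$, where $J(\omega^\circ)=O(J)$. It remains to check that $A(\omega^\circ)\approx A$ and $B(\omega^\circ)\approx B$. By (i), the principle applies to $\omega\mapsto H(\omega^\circ)-H(\omega)$. Its gradient in $u$ is $\tau\nabla_xH(\omega^\circ)+A(\omega^\circ)-A$, and $\nabla_xH(\omega^\circ)\approx0$. Hence $A(\omega^\circ)\approx A$. The argument for $B$ is the same. ∎
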